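\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\bA}{{\bf A}}\newcommand{\bG}{{\bf G}}\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}\newcommand{\bK}{{\bf K}}\newcommand{\bM}{{\bf M}}
\newcommand{\bP}{{\bf P}}\newcommand{\bZ}{{\bf Z}}
\newcommand{\bb}{{\bf b}}\newcommand{\bc}{{\bf c}}\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}\newcommand{\bg}{{\bf g}}\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}\newcommand{\bv}{{\bf v}}\newcommand{\bw}{{\bf w}}
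\newcommand{\bx}{{\bf x}}\newcommand{\by}{{\bf y}}\newcommand{\bz}{{\bf z}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{Parallel Matrix-Vector Methods for the Nonconvex LASSO with Tight Dimension-Free Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares with a folded concave penalty, such as MCP or SCAD, is a standard application of the parallel linearized alternating direction method of multipliers (ADMM). The method reduces the stationarity residual to $\epsilon$ times the norm of the response in $O(\epsilon^{-2})$ rounds of matrix-vector products. The familiar lower bounds of this order rely on specially constructed objectives, whereas here the penalty is known and separable and the loss is a convex quadratic. We prove that this structure does not improve the worst-case rate. Fix any folded concave penalty whose derivative is $\rho$-Lipschitz on the positive half-line, and let the design have squared norm at most $L$. When $L/\rho$ exceeds a constant and $\epsilon$ is small, the optimal dimension-free number of rounds is $\Theta(\sqrt{L\rho}\,\epsilon^{-2})$. The lower bound covers randomized algorithms with unlimited computation and any prescribed number $m$ of products per round, and it uses exponentially large dimension. For MCP and SCAD we also prove an $\Omega(\rho\epsilon^{-2})$ bound with only $\widetilde O(m\epsilon^{-4})$ variables and a nearly orthogonal design. Hence the dependence of linearized ADMM on $\epsilon$ is optimal already in polynomial dimension. The same exponent is obtained for box-constrained quadratic programming.
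\end{abstract}

\section{Introduction}

Sparse regression is a basic tool of signal processing and statistics. The LASSO shrinks large coefficients along with small ones, and nonconvex penalties such as the smoothly clipped absolute deviation (SCAD) \cite{FanLi} and the minimax concave penalty (MCP) \cite{Zhang} were introduced to remove this bias. The resulting problem, which we call the nonconvex LASSO, is
\begin{equation}\label{prob}
\mbox{minimize}\quad \Phi(\bx)=\frac12\|\bA\bx-\bb\|^2+\sum_{i=1}^nF(x_i).
\end{equation}
In large applications the design $\bA$ is used through products with vectors. The remaining work splits over the coordinates, so the running time is governed by the number of products that must be performed one after another.

Liu, Shen and Gu \cite{LSG} developed a linearized ADMM for nonconvex nonsmooth problems and tested it on \eqref{prob} with the MCP. Linearization lets their method update all coordinates simultaneously. They point out that it also costs additional iterations, and they examine this trade-off experimentally. Their discussion leads to a question about the problem itself: how many rounds does \emph{any} method of this kind need?

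For the convex LASSO, roughly $\epsilon^{-1}$ rounds give a residual of order $\epsilon$. For a nonconvex penalty the descent analysis gives $\epsilon^{-2}$. One might expect the second exponent to be improvable. All of the nonconvexity lies in one known scalar function, while the unknown part of the objective is a convex quadratic, the most favorable case for Krylov methods, sketching and randomization. We show that the exponent cannot be improved.

\subsection{Main problems}

We study \eqref{prob} for one fixed penalty of the following kind.

\begin{asp}\label{asp1}
The function $F$ is even and continuous, with $F(0)=0$. For some $\lambda,\rho>0$ and $a\ge1$, the following conditions hold.
\begin{itemize}
\item[1.] On $(0,\infty)$, the derivative $F'$ exists and is nonincreasing and $\rho$-Lipschitz.
\item[2.] $F'(0+)=\lambda$, and $F'(t)=0$ for $t\ge a\lambda/\rho$.
\end{itemize}
\end{asp}

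Under this assumption $F(t)+\rho t^2/2$ is convex. The principal examples have the form
\begin{equation}\label{mcp}
F'(t)=\min\{\lambda,(a\lambda-\rho t)_+\},\qquad t>0,
\end{equation}
with $a=1$ for MCP and $a>1$ for SCAD. The task is to find a point with $\operatorname{dist}({\bf 0},\partial\Phi(\bx))\le\epsilon\|\bb\|$, given $F$, $\bb$ and access to products with $\bA$ and $\bA\tp$.

\subsection{Related Works}

Bounds of order $\epsilon^{-2}$ for nonconvex ADMM appear in \cite{Jiang}. For weakly convex problems, accelerated proximal point methods replace the smoothness constant $L$ by $\sqrt{L\rho}$ \cite{Paquette,Kong}. Much faster convergence is possible for \eqref{prob} under restricted strong convexity \cite{Loh}, which we do not assume.

Carmon, Duchi, Hinder and Sidford \cite{CDHS1,CDHS2} proved lower bounds for finding stationary points of general smooth functions. Zhou and Gu \cite{ZhouGu} obtained the factor $\sqrt{L\rho}$ for linear-span methods. To reach arbitrary algorithms, such arguments hide the nonlinear part of the objective behind an unknown rotation. This is unavailable in \eqref{prob}, where the algorithm knows both the penalty and the basis in which it separates.

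The closest result is the recent preprint \cite{Barrier}. It proves an $\Omega(\epsilon^{-2})$ bound for a quadratic plus a convex term, even with unrestricted access to the proximal oracle. There the convex term belongs to the construction, and the algorithms are deterministic.

For randomized matrix-vector algorithms, lower bounds are known for eigenvector computation and for convex quadratics \cite{SER,BHSW}. We take from \cite{SER} the device of masking a low-rank signal by Gaussian noise, and the associated conditioning argument. Our first instance adapts the chain of \cite{CDHS2}. Our second is inspired by spatial coupling in compressed sensing \cite{Krzakala,DJM}, where a solution spreads outward from a seed. The limits of first-order estimation in such models were studied in \cite{CMW} for entrywise Lipschitz updates and a fixed number of iterations. We need a statement for arbitrary updates and a growing number of products.

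\subsection{Contribution}

\begin{itemize}
\item \textbf{Tight complexity:} For every penalty in Assumption \ref{asp1}, with $L/\rho$ above a constant and $\epsilon$ small, the dimension-free round complexity is $\Theta(\sqrt{L\rho}\,\epsilon^{-2})$. The upper bound is known. To our knowledge, the lower bound is the first of order $\epsilon^{-2}$ for a standard penalized regression problem.
\item \textbf{Polynomial dimension:} For MCP and SCAD, $\Omega(\rho\epsilon^{-2})$ rounds of $m$ products are necessary with $\widetilde O(m\epsilon^{-4})$ variables. Thus neither randomization nor a polylogarithmic dependence on the dimension can improve the exponent of linearized ADMM.
\item \textbf{A hiding lemma:} In a chain of Gaussian matrices with sufficiently weak rank-one signals, we show that no adaptive algorithm can advance faster than one link per round. This remains true when the number of products is almost linear in the size of the matrices.
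\end{itemize}

\subsection{Outline}

Section \ref{sec:pre} fixes the model of computation. Section \ref{sec:main} states the upper and lower bounds. Section \ref{sec:dis} discusses their scope and gives an application, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}

Matrices and vectors are written in boldface. The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm. We put $t_\pm=\max\{\pm t,0\}$ and let $\one$ be the all-ones vector. The mean of the entries of $\bz$ is $\bar z$, and their mean over an index set $S$ is $\avg_S\bz$. In the lower bounds $n=TN$, and $\bx$ is divided into blocks $\bx_1,\ldots,\bx_T\in\R^N$.

\subsection{Definition}

Under Assumption \ref{asp1}, $\partial F(t)=\{F'(t)\}$ for $t\ne0$ and $\partial F(0)=[-\lambda,\lambda]$. The regular, limiting and Clarke subdifferentials of $\Phi$ all equal
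\[
\partial\Phi(\bx)=\{\bA\tp(\bA\bx-\bb)+\bm\xi:\ \xi_i\in\partial F(x_i)\mbox{ for all }i\}.
\]

\begin{defi}{\bfseries (Stationary Point)}
A point $\bx$ is $\epsilon$-stationary if some $\br\in\partial\Phi(\bx)$ satisfies $\|\br\|\le\epsilon\|\bb\|$.
\end{defi}

\begin{rem}
The number $\Delta=\|\bb\|^2/2$ bounds $\Phi({\bf 0})-\inf\Phi$. With the absolute tolerance $\epsilon'=\epsilon\|\bb\|$, the factor $\epsilon^{-2}$ is the customary $2\Delta/\epsilon'^2$.
\end{rem}

\begin{defi}{\bfseries (Algorithm of Width $m$)}
Such an algorithm is given $F$, $\bb$, $\epsilon$, the size of $\bA$ and a bound $L\ge\|\bA\|^2$. In each round it submits at most $m$ vectors and receives the exact product of each with $\bA$ or $\bA\tp$, as requested. The submitted vectors and the final output are arbitrary measurable functions of the input, the answers from earlier rounds and internal randomness.
\end{defi}

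\begin{defi}{\bfseries (Round Complexity)}
We write $\mathcal R_m(F,L,\epsilon)$ for the least number of rounds in which some algorithm of width $m$ returns an $\epsilon$-stationary point with probability at least $1/2$ on every instance with $\|\bA\|^2\le L$, in every dimension.
\end{defi}

\section{Round complexity: upper and lower bounds}\label{sec:main}

\subsection{Updating rules and upper bounds}

Introduce the constraint $\bA\bx-\by={\bf 0}$ and put the loss on $\by$. The parallel method of \cite{LSG}, with its parameters set to $\beta=2$, $L_x=4L$ and $L_y=1$, becomes Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{Parallel linearized ADMM \cite{LSG} for problem \eqref{prob}}\label{alg}
\begin{algorithmic}
\STATE Set $\bx^0={\bf 0}$, $\by^0={\bf 0}$, $\bm\gamma^0=-\bb$.
\FOR{$k=0,1,\ldots$}
\STATE $\bz=\bx^k-\frac1{4L}\bA\tp\big(\bm\gamma^k+2(\bA\bx^k-\by^k)\big)$
\STATE $x_i^{k+1}=\arg\min_t\{F(t)+2L(t-z_i)^2\}$ for all $i$ \textbf{in parallel}
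\STATE $\by^{k+1}=\frac13(\bb+\bm\gamma^k+2\bA\bx^{k+1})$
\STATE $\bm\gamma^{k+1}=\bm\gamma^k+2(\bA\bx^{k+1}-\by^{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next theorem records known rates \cite{Jiang,Kong} in our normalization.

\begin{thm}\label{upper}
Let $F:\R\to[0,\infty)$ satisfy $F(0)=0$, and let $F(t)+\rho t^2/2$ be convex, where $0<\rho\le L$. Suppose that $\|\bA\|^2\le L$.
\begin{itemize}
\item[1.] One of the first $\lceil12L/\epsilon^2\rceil$ iterates of Algorithm \ref{alg} is $\epsilon$-stationary.
\item[2.] A deterministic algorithm of width one finds an $\epsilon$-stationary point in
\[
O\big(\sqrt{L\rho}\,\epsilon^{-2}+\sqrt{L/\rho}\,\log(2L/\rho)\big)\quad\mbox{rounds}.
\]
\end{itemize}
\end{thm}

\begin{proof}
A short proof is included in Appendix \ref{app:upper}.
\end{proof}

For a convex penalty one may take $\rho=\epsilon^2$, which gives $\widetilde O(\sqrt L/\epsilon)$ rounds.

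\subsection{Lower bound for every folded concave penalty}

\begin{thm}\label{lower1}
Under Assumption \ref{asp1} there are $c,C>0$, depending only on $a$, with the following property. Let
\begin{equation}\label{range}
L\ge C\rho,\qquad 0<\epsilon^2\le c\rho\sqrt{\rho/L},\qquad m\ge1.
\end{equation}
For every algorithm of width $m$ that uses at most $c\sqrt{L\rho}\,\epsilon^{-2}$ rounds, there is an instance of \eqref{prob} with $\|\bA\|^2\le L$ on which the output is $\epsilon$-stationary with probability at most $1/10$. The instance has at most $m^2T^{CT}$ variables, where $T=\Theta(\sqrt{L\rho}\,\epsilon^{-2})$.
\end{thm}

\begin{proof}
We describe the idea, and give the details in Appendix \ref{app:lower1}. Each of $T$ blocks carries a hidden vector, and the design couples the components of $\bx$ along consecutive hidden vectors. The entries of these vectors have mean zero but are strongly skewed. Along such a direction the even penalty acts as a one-sided force. As a result, every approximate stationary point must correlate with the last hidden vector. Lemma \ref{hide} shows that such a correlation cannot be produced in $T-2$ rounds.
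\end{proof}

\begin{cor}\label{tight}
Under Assumption \ref{asp1} and \eqref{range},
\[
\mathcal R_m(F,L,\epsilon)=\Theta\big(\sqrt{L\rho}\,\epsilon^{-2}\big),
\]
with constants that depend only on $a$.
\end{cor}

\begin{proof}
In the range \eqref{range}, the second term in part 2 of Theorem \ref{upper} is at most a constant times the first.
\end{proof}

\subsection{Lower bound in polynomial dimension}

Theorem \ref{lower1} leaves room for a rate such as $\epsilon^{-1}\log n$. For the two standard penalties we exclude this as well.

\begin{thm}\label{lower2}
Let $F$ be given by \eqref{mcp}, and let $0<\tau\le1$. There are $c,C>0$, depending only on $a$ and $\tau$, with the following property. Let $0<\epsilon^2\le c\rho$ and $m\ge1$. For every algorithm of width $m$ that uses at most $c\rho\epsilon^{-2}$ rounds, there is an instance of \eqref{prob} with
\[
\|\bA\tp\bA-\rho\bI\|\le\tau\rho,\qquad n\le Cm\,\frac{\rho^2}{\epsilon^4}\log\frac{m\rho}{\epsilon^2},
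\]
on which the output is $\epsilon$-stationary with probability at most $1/10$.
\end{thm}

\begin{proof}
The details are in Appendix \ref{app:lower2}. To keep the dimension polynomial, we make the Gaussian mask stronger than the hidden signal, so it can no longer be treated as a perturbation. We neutralize it by forcing every approximate stationary point to be nearly sparse, up to a known shift. On sparse vectors the mask is weak, while the signal keeps its full strength.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{The cost of linearized parallel updates}

An iteration of Algorithm \ref{alg} uses a constant number of rounds. By Theorems \ref{upper} and \ref{lower2}, its round count is optimal up to a constant for MCP and SCAD whenever the ratio $L/\rho>1$ is fixed. This holds against all other choices of step sizes, momentum, quasi-Newton corrections and random sketches, provided that they access $\bA$ through products. When $L/\rho$ is large, Corollary \ref{tight} shows that the dimension-free bound $L\epsilon^{-2}$ can be improved by a factor of order $\sqrt{L/\rho}$ and no more. Submitting more vectors per round does not change these conclusions.

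\subsection{Scope of the bounds}

The results concern worst-case designs, and $\|\bb\|$ grows with the dimension in our instances. They do not describe designs with independent identically distributed entries, such as those tested in \cite{LSG}, or methods that read all entries of $\bA$.

Two gaps remain. The extra factor $\sqrt{L/\rho}$ in Theorem \ref{lower1} is proved only in exponential dimension. Also, in terms of $n$ alone, Theorem \ref{lower2} gives a bound of order $\sqrt{n/\log n}$ for width one, whereas $n$ products determine $\bA$.

\subsection{Application}

The construction behind Theorem \ref{lower2} also applies to quadratic programming over a box and over binary vectors. Let $q(\bz)=\frac12\bz\tp\bH\bz-\bc\tp\bz$, with $\bH$ symmetric. For $\bz\in[0,1]^n$, the residual is the distance from $-\nabla q(\bz)$ to the normal cone of the box at $\bz$. For $\bz\in\{0,1\}^n$, the flip residual is the norm of the vector whose $i$th entry is the positive part of the decrease of $q$ when $z_i$ is flipped.

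\begin{cor}\label{box}
There are absolute constants $c,C>0$ such that the following holds for $0<\epsilon\le c$. Consider a randomized algorithm that knows $\bc$ and makes at most $c\epsilon^{-2}$ rounds of $m$ products with $\bH$. There is an instance with $\|\bH\|\le1$, $\|\bc\|\le\sqrt n$ and $n\le Cm\epsilon^{-4}\log(m/\epsilon)$ on which the algorithm attains residual at most $\epsilon\sqrt n$ with probability at most $1/10$. The same holds for the flip residual.
\end{cor}

\begin{proof}
See Appendix \ref{app:box}.
\end{proof}

Since $q$ varies by $O(n)$ over the box, projected gradient descent attains this residual in $O(\epsilon^{-2})$ steps. The bound for the box is therefore tight.

\section{Conclusion}\label{sec:con}

We determined the dimension-free round complexity of the nonconvex LASSO for every penalty in Assumption \ref{asp1}, in the range \eqref{range}. Replacing the $\ell_1$ penalty by a folded concave one raises the worst-case cost from at most about $\epsilon^{-1}$ to order $\epsilon^{-2}$. For MCP and SCAD this happens in polynomial dimension, so the rate of parallel linearized ADMM reflects a difficulty of the regression problem itself.

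\section{Appendix}

In the lower bounds we assume $\lambda=\rho=1$. This loses nothing: the substitution $\bx=(\lambda/\rho)\bx'$, $\bA=\sqrt\rho\,\bA'$, $\bb=(\lambda/\sqrt\rho)\bb'$ preserves $a$ and replaces $(L,\epsilon^2)$ by $(L/\rho,\epsilon^2/\rho)$.

Both instances are built from the same random objects. Let $1/\alpha\ge2$ be an integer that divides $N$, and put $\alpha'=\alpha/(1-\alpha)$. Let $\bu_1,\ldots,\bu_T\in\R^N$ have independent entries, equal to $1/\sqrt{\alpha'}$ with probability $\alpha$ and to $-\sqrt{\alpha'}$ otherwise. Each entry has mean zero, variance one and absolute value at most $\alpha^{-1/2}$. Its two values differ by at most $\sqrt{2/\alpha}$. Independently, let $\bG_1,\ldots,\bG_{T-1}\in\R^{N\times N}$ have independent $\mathcal N(0,1/N)$ entries. For $\theta>0$ define
\begin{equation}\label{M}
\bM_j=\bG_j-\frac\theta N\bu_{j+1}\bu_j\tp,\qquad 1\le j<T.
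\end{equation}

\begin{lemma}\label{hide}
Let $T\ge3$, $0<\zeta\le\sqrt\alpha$ and $\chi=\max\{1,8\theta\}$. An algorithm is given $\bu_1$. In each of $T-2$ rounds it multiplies each $\bM_j$ and each $\bM_j\tp$ by at most $m$ vectors, and it then outputs $\bz\in\R^N$. The probability that $|\ip{\bu_T}{\bz}|>\zeta\sqrt N\|\bz\|$ is at most
\begin{equation}\label{fail}
2T^2\exp\left(2mT\log\Big(20+\frac{20\theta^2N}{\alpha^2}\Big)-\frac{\alpha\zeta^2N}{16\chi^{2T}}\right).
\end{equation}
\end{lemma}

\begin{proof}
Fix the internal randomness, and regard $\bz$ as submitted to $\bM_{T-1}\tp$ in round $T-1$. Let $\Pi_j^r$ be the projection onto the span of the vectors submitted to $\bM_j$ or $\bM_{j-1}\tp$ in rounds $1,\ldots,r$. There are at most $Q=2mT$ such vectors. Put $h_r=\zeta\sqrt N\chi^{r-T}$ and
\[
\mathcal E(j,r)=\{\|\Pi_j^r\bu_j\|\le h_r\},\qquad 0\le r<j\le T.
\]
The events $\mathcal E(j,0)$ always hold, and by convention so do the events $\mathcal E(T+1,r)$. We prove that for $1\le r<j\le T$,
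\begin{equation}\label{step}
\Pr\big(\mathcal E(j,r)^c\cap\mathcal E(j-1,r-1)\cap\mathcal E(j+1,r-1)\big)
\le2\Big(20+\frac{20\theta^2N}{\alpha^2}\Big)^Qe^{-\alpha h_r^2/16}.
\end{equation}
If $\mathcal E(T,T-1)$ fails, a failing pair with the smallest $r$ gives an event of this form. A union bound over the pairs then proves the lemma.

Fix $j$ and $r$. Condition on all $\bu_i$ with $i\ne j$ and all $\bG_i$ with $i\notin\{j-1,j\}$. Only the answers from $\bM_{j-1}$ and $\bM_j$ in the first $r-1$ rounds remain to be analyzed.

\medskip
1. Reduction to independent noise

Let $\bM=\bG-\theta\bu'\bu\tp/N$ be one of these two matrices, and process the submitted vectors one at a time. By linearity we may assume that the vectors submitted to $\bM$ are orthonormal, and likewise for $\bM\tp$. Let $\Pi$ and $\Pi'$ project onto their respective spans so far.

Given all the $\bu_i$, the past answers reveal exactly $\bG\Pi$ and $\Pi'\bG$. Orthogonal components of a Gaussian matrix are independent. By induction on the number of products, the conditional law of $(\bI-\Pi')\bG(\bI-\Pi)$ is therefore that of the same projection of a fresh Gaussian matrix. For the next unit vector $\bx$, the part $\Pi'\bM\bx$ is already known to the algorithm, and $\sqrt N(\bI-\Pi')\bM\bx$ is distributed as the image under $\bI-\Pi'$ of
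\begin{equation}\label{answer}
\bg-\frac{\theta\ip{\bu}{\bx}}{\sqrt N}\bu',
\end{equation}
where $\bg$ is a fresh standard Gaussian vector. The same holds for $\bM\tp$ with $\bu$ and $\bu'$ exchanged. Thus we may assume that the oracle returns \eqref{answer} and the algorithm reconstructs the product. The joint law of $\bu_j$ and the submitted vectors is unchanged.

The vector $\bu_j$ now enters the answers in two ways.
\begin{itemize}
\item[(A)] The answer is $\bg+t\bu_j$, where $t=-\theta\ip{\bu_{j\pm1}}{\bx}/\sqrt N$ is determined by the past and the conditioning.
\item[(B)] The answer is $\bg-\theta\ip{\bu_j}{\bx}\bu_{j\pm1}/\sqrt N$. Only its component along $\bu_{j\pm1}$ involves $\bu_j$. This is a Gaussian scalar with variance one, whose mean has absolute value at most $\theta\sqrt N/\alpha$.
\end{itemize}

\medskip
2. Answers of type (A)

On $\mathcal E(j-1,r-1)\cap\mathcal E(j+1,r-1)$, orthonormality gives
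\[
\sum t^2\le\frac{2\theta^2h_{r-1}^2}N\le s^2:=\frac{h_r^2}{32N}\le\frac\alpha{32}.
\]
Modify the oracle by replacing $t$ with zero whenever the running sum of squares would exceed $s^2$. The two runs coincide on the event in \eqref{step}. It suffices to bound the probability of $\mathcal E(j,r)^c$ in the modified run.

Let $\bZ(\sigma)=\sigma\bu_j+{\bf W}(\sigma)$ for $0\le\sigma\le s^2$, where ${\bf W}$ is an independent standard Brownian motion in $\R^N$. If the running sum is $\sigma$ and $t\ne0$, generate the answer as $(\bZ(\sigma+t^2)-\bZ(\sigma))/t$. It has the required conditional law by the strong Markov property. For $t=0$ use an independent Gaussian vector.

Given the whole path $\bZ$, the entries of $\bu_j$ are independent. Let $\hat\bu=\E[\bu_j\mid\bZ]$. The endpoint of the path is a sufficient statistic, so the entries of $\hat\bu$ are independent copies of $\hat u=\E[u\mid su+g]$, where $u$ is one entry and $g\sim\mathcal N(0,1)$. Write $\Lambda_u(g)=\exp(sug-s^2u^2/2)$. Jensen's inequality gives $\E_u\Lambda_u\ge e^{-s^2/2}$. With $u'$ an independent copy of $u$, we obtain
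\[
\E\hat u^2=\E_g\frac{(\E_u[u\Lambda_u])^2}{\E_u\Lambda_u}
\le e^{s^2/2}\,\E\big[uu'(e^{s^2uu'}-1)\big]
\le s^2e^{s^2/2+s^2/\alpha}\le2s^2.
\]
The constant $2$ here does not depend on $\alpha$, which is essential for Theorem \ref{lower2}. Since $\alpha\hat u^2\in[0,1]$ and $e^y\le1+2y$ on $[0,1]$,
\begin{equation}\label{mean}
\Pr(\|\hat\bu\|>h_r/2)\le\exp(-\alpha h_r^2/4+4\alpha Ns^2)=e^{-\alpha h_r^2/8}.
\end{equation}

\medskip
3. Answers of type (B)

Consider a reference run in which each scalar of type (B) is replaced by an independent standard Cauchy variable. The ratio of the $\mathcal N(\mu,1)$ density to the Cauchy density is at most $4(1+\mu^2)$ everywhere. Condition on $\bu_j$, $\bZ$ and all noise other than these scalars, and multiply the sequential density ratios. It follows that the probability of any event is at most $(4+4\theta^2N/\alpha^2)^Q$ times its probability in the reference run.

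In the reference run, $\Pi_j^r$ is independent of $\bu_j$ given $\bZ$. For a fixed unit vector $\bv$, Hoeffding's inequality gives
\[
\Pr(\ip{\bv}{\bu_j-\hat\bu}>y\mid\bZ)\le e^{-\alpha y^2}.
\]
The unit sphere in the range of $\Pi_j^r$ has a $1/2$-net with at most $5^Q$ points. Hence the reference probability that $\|\Pi_j^r(\bu_j-\hat\bu)\|>h_r/2$ is at most $5^Qe^{-\alpha h_r^2/16}$. Together with \eqref{mean} and the triangle inequality, this proves \eqref{step}.
\end{proof}

For the deterministic arguments it is convenient to have exactly balanced vectors. Obtain $\bv_j$ from $\bu_j$ by switching as few entries as possible between the two values, so that its set $S_j$ of positive entries has size $\alpha N$. Put $\bw_j=\sqrt{\alpha'}\bv_j$. This vector equals $1$ on $S_j$ and $-\alpha'$ elsewhere, and
\begin{equation}\label{w}
\ip{\bw_j}{\one}=0,\qquad\|\bw_j\|^2=\alpha'N,\qquad
\frac{\ip{\bw_j}{\bz}}{\alpha'N}=(1-\alpha)(\avg_{S_j}\bz-\avg_{S_j^c}\bz).
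\end{equation}
We use the standard fact that a $k\times k$ standard Gaussian matrix has norm above $2\sqrt k+y$ with probability at most $e^{-y^2/2}$ \cite{DS}. With Hoeffding's inequality it shows, for $0<\eta<1$, that
\begin{equation}\label{good}
\|\bG_j\|\le3\quad\mbox{and}\quad\|\bu_j-\bv_j\|\le\eta\sqrt N\quad\mbox{for all }j,
\end{equation}
except with probability at most $T(e^{-N/2}+2e^{-\alpha^2\eta^4N/2})$. On this event,
\[
\|\bu_{j+1}\bu_j\tp-\bv_{j+1}\bv_j\tp\|\le3\eta N.
\]

The next lemma describes the stationary points of the first instance. Fix
\begin{equation}\label{par1}
\mu=(40a)^{-2},\qquad\alpha=\lceil4/\mu\rceil^{-1},\qquad
\Gamma=\frac{90}{\mu\sqrt\alpha},\qquad c_1=\frac{\sqrt\alpha\,\mu^{3/4}}6,
\end{equation}
so that $\alpha'\le\mu/2$. Decompose each block as $\bx_j=\bar x_j\one-p_j\bw_j+\be_j$, with $\be_j$ orthogonal to $\one$ and $\bw_j$. Set $p_0=a$. For an integer $\ell$ with $\ell^2\ge\Gamma$, define
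\begin{equation}\label{ideal}
q^\circ(\bx)=\frac{\ell^2}2\sum_{j=1}^T\big(\|\be_j\|^2+\alpha'N(p_j-p_{j-1})^2\big)
+\frac{\Gamma N}2\sum_{j=1}^T(\bar x_j-a)^2+\frac\mu2\|\bx\|^2.
\end{equation}

\begin{lemma}\label{front1}
Let Assumption \ref{asp1} hold with $\lambda=\rho=1$. If $\xi_i\in\partial F(x_i)$ for all $i$ and $\br=\nabla q^\circ(\bx)+\bm\xi$ satisfies $\|\br\|\le c_1\sqrt{\ell N}$, then $|p_T|\ge1/2$.
\end{lemma}

\begin{proof}
Put $p_{T+1}=p_T$, $R_j=\|\br_j\|/\sqrt N$ and $D_j=\ell^2(p_{j-1}-2p_j+p_{j+1})$. Differentiating \eqref{ideal} gives
\begin{equation}\label{res}
\br_j=(\ell^2+\mu)\be_j+\big(\Gamma(\bar x_j-a)+\mu\bar x_j\big)\one+(D_j-\mu p_j)\bw_j+\bm\xi_j.
\end{equation}

1. A difference inequality

Let $I_j=1$ if $p_j\ge a-1/2$, and $I_j=0$ otherwise. We claim that
\begin{equation}\label{diff}
p_j\le a-\frac14\quad\Longrightarrow\quad D_j\le\frac\mu2p_j+\mu a-\frac{I_j}4+\frac{4R_j}{\sqrt\alpha}.
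\end{equation}
The component of \eqref{res} along $\bw_j$ gives $D_j\le\mu p_j-g_j+R_j/\sqrt\alpha$, where
\[
g_j=(1-\alpha)(\avg_{S_j}\bm\xi_j-\avg_{S_j^c}\bm\xi_j).
\]

Suppose first that $R_j\le1$. Since $|\xi_i|\le1$, the other components of \eqref{res} give $\|\be_j\|\le2\sqrt N/\Gamma$ and $|\bar x_j-a|\le3/\Gamma$. Thus $\bd=\bx_j-(a\one-p_j\bw_j)$ has norm at most $5\sqrt N/\Gamma$. The mean of $|d_i|$ over either $S_j$ or $S_j^c$ is at most $5/(\Gamma\sqrt\alpha)$.

Let $\phi(t)=F'(t)$ for $t>0$ and $\phi(t)=1$ for $t\le0$. This function is nonnegative and $1$-Lipschitz, vanishes on $[a,\infty)$, and is at least $1/2$ on $(-\infty,1/2]$. Moreover $\xi_i\le\phi(x_i)$, with equality when $x_i>0$. For the coordinates of block $j$ we obtain
\[
\xi_i\ge\phi(a-p_j)-8|d_i|\quad(i\in S_j),\qquad
\xi_i\le\alpha'(p_j)_-+|d_i|\quad(i\notin S_j).
\]
In the first inequality we used that $x_i\le0$ forces $|d_i|\ge1/4$. Averaging gives
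\[
g_j\ge\frac{I_j}4-\frac\mu2(p_j)_--\frac{45}{\Gamma\sqrt\alpha}
=\frac{I_j}4-\frac\mu2(p_j)_--\frac\mu2.
\]
If instead $R_j>1$, then $g_j\ge-2\ge I_j/4-3R_j$. In both cases \eqref{diff} follows, because $\mu p_j+\frac\mu2(p_j)_-\le\frac\mu2p_j+\frac{\mu a}2$.

\medskip
2. Propagation to the last block

Suppose that $|p_T|<1/2$. Let $j_0$ be the last index in $\{0,\ldots,T\}$ with $p_{j_0}>a-1/4$. It exists because $p_0=a$, and $j_0<T$. Choose $\omega\in(0,1)$ with $\omega+\omega^{-1}=2+\mu/(2\ell^2)$. Then
\[
\frac{\sqrt\mu}{2\ell}\le1-\omega\le\frac{\sqrt\mu}\ell.
\]
Put $s_j=\omega p_j-p_{j+1}$. For $j_0<j\le T$, inequality \eqref{diff} reads
\[
s_{j-1}\le\omega s_j+\frac\omega{\ell^2}\Big(\mu a-\frac{I_j}4+\frac{4R_j}{\sqrt\alpha}\Big).
\]
Iterate from $s_T\le1-\omega$, and apply Cauchy--Schwarz with $\sum R_j^2\le c_1^2\ell$. For $j_0\le j\le T$ we get
\begin{align}
s_j&\le\frac{\sqrt\mu}\ell+\frac{2a\sqrt\mu}\ell+\frac{4\sqrt2\,c_1}{\sqrt\alpha\,\mu^{1/4}\ell}-\frac1{4\ell^2}\sum_{k=j+1}^T\omega^{k-j}I_k\nonumber\\
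&\le\frac1{10\ell}-\frac1{4\ell^2}\sum_{k=j+1}^T\omega^{k-j}I_k.\label{slope}
\end{align}
In particular $p_{j+1}\ge\omega p_j-1/(10\ell)$. Since $(1-\omega)a\le1/(40\ell)$, induction gives
\[
p_{j_0+k}\ge a-\frac14-\frac k{8\ell}\ge a-\frac38,\qquad0\le k\le\min\{\ell,T-j_0\}.
\]
As $p_T<1/2$, it follows that $j_0+\ell<T$ and $I_{j_0+1}=\cdots=I_{j_0+\ell}=1$. Also $\omega^\ell\ge1-\sqrt\mu\ge3/4$. Now \eqref{slope} gives
\[
s_{j_0}\le\frac1{10\ell}-\frac3{16\ell}<-\frac1{40\ell}.
\]
The definition of $j_0$, however, gives $s_{j_0}\ge-(1-\omega)(a-1/4)\ge-1/(40\ell)$. This is a contradiction.
\end{proof}

The second instance uses different constants:
\begin{equation}\label{par2}
\delta=10^{-4},\qquad\alpha=\delta^7,\qquad\Gamma=10\delta^{-3},\qquad\theta=1/8,\qquad k=\delta^5N.
\end{equation}
We require that
\begin{equation}\label{sub}
\mbox{every $k\times k$ submatrix of every $\bG_j$ has norm at most $\delta^2$.}
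\end{equation}
A fixed submatrix violates this with probability at most $e^{-\delta^4N/8}$. Each $\bG_j$ has at most $(e/\delta^5)^{2k}\le e^{\delta^4N/16}$ such submatrices. Hence \eqref{sub} fails with probability at most $Te^{-\delta^4N/16}$.

For $\bz\in[0,1]^n$, we now put $p_j=\ip{\bw_j}{\bz_j}/(\alpha'N)$, $p_0=1$ and $p_{T+1}=0$. Define
\begin{equation}\label{d}
\bd_j=\Gamma\bar z_j\one+\bG_{j-1}\bz_{j-1}+\bG_j\tp\bz_{j+1}-\theta(p_{j-1}+p_{j+1})\bw_j,
\end{equation}
where the terms containing $\bG_0$ or $\bG_T$ are omitted.

\begin{lemma}\label{front2}
Assume \eqref{par2} and \eqref{sub}. Suppose that for every $j$ some $\bm\nu_j$ in the normal cone of $[0,1]^N$ at $\bz_j$ satisfies $\|\bd_j+\bm\nu_j\|\le\frac12\delta^7\sqrt N$. Then $p_T\ge1/2$.
\end{lemma}

\begin{proof}
Sort the entries of $\bz_j$ in decreasing order and split them into groups of $k$. The first group has norm at most $\sqrt k$. Each later group has norm at most $k^{-1/2}$ times the sum of the entries of its predecessor. So $\bz_j$ is a sum of $k$-sparse vectors whose norms add up to at most
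\begin{equation}\label{groups}
\sqrt k\,(1+\bar z_j/\delta^5).
\end{equation}

1. All blocks have small mean

Choose $j$ with the largest mean, and write $\bar z_j=B\delta^5$. Since $\ip{\bm\nu_j}{\bz_j}\ge0$, we have $\ip{\bd_j}{\bz_j}\le\delta^7N/2$. By \eqref{sub} and \eqref{groups}, the two Gaussian terms contribute at most $2\delta^7N(1+B)^2$ in absolute value to this inner product. All $|p_i|\le1$ by \eqref{w}, so the last term of \eqref{d} contributes at most $2\theta\alpha'N\le\delta^7N/2$ in absolute value. The first term contributes $10B^2\delta^7N$. Thus
\[
10B^2\le2(1+B)^2+1,
\]
which forces $B\le1$. Consequently $\bar z_i\le\delta^5$ and, by \eqref{w}, $p_i\ge-\delta^5$ for every $i$.

\medskip
2. Each block activates the next

Suppose that $p_{j-1}\ge1/2$. Then $\theta(p_{j-1}+p_{j+1})\ge1/20$, while $\Gamma\bar z_j\le1/40$. Let $S'\subset S_j$ be the set on which $\bz_j$ is less than one. On $S'$ we have $\bm\nu_j\le0$, and $|S'|\le k$. Sum the entries of $\bd_j+\bm\nu_j$ over $S'$, and use \eqref{sub} and \eqref{groups}. This gives
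\[
\frac{|S'|}{40}\le\Big(4\delta^{9/2}+\frac{\delta^7}2\Big)\sqrt{N|S'|}.
\]
Hence $|S'|\le(200\delta)^2\alpha N\le\alpha N/4$. By \eqref{w},
\[
p_j\ge\tfrac34(1-\alpha)-\delta^5\ge\tfrac12.
\]
Induction from $p_0=1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}\label{app:upper}

We may assume $\bb\ne{\bf 0}$.

\medskip
1. Linearized ADMM

The updates give $\bm\gamma^k=\by^k-\bb$ and $2(\bA\bx^k-\by^k)=\by^k-\by^{k-1}$, where $\by^{-1}={\bf 0}$. The augmented Lagrangian at the $k$th iterate therefore equals
\[
\mathcal L_k=\Phi(\bx^k)+\tfrac12\|\bA\bx^k-\by^k\|^2\ge0,\qquad\mathcal L_0=\|\bb\|^2/2.
\]
The $\bx$-step lowers the Lagrangian by at least $L\|\bx^{k+1}-\bx^k\|^2$. The $\by$-step lowers it by $\frac32\|\by^{k+1}-\by^k\|^2$, and the dual step raises it by $\frac12\|\by^{k+1}-\by^k\|^2$. Hence
\[
\sum_k\big(L\|\bx^{k+1}-\bx^k\|^2+\|\by^{k+1}-\by^k\|^2\big)\le\|\bb\|^2/2.
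\]
The optimality condition of the $\bx$-step shows that $\partial\Phi(\bx^{k+1})$ contains
\[
\br^{k+1}=\bA\tp\big(\tfrac32(\by^{k+1}-\by^k)-(\by^k-\by^{k-1})\big)-4L(\bx^{k+1}-\bx^k).
\]
The triangle and Cauchy--Schwarz inequalities give $\sum_k\|\br^{k+1}\|^2\le12L\|\bb\|^2$, which proves part 1.

\medskip
2. Accelerated proximal point method

Put $\kappa=L/\rho$, $\bx^0={\bf 0}$ and $\Psi_k(\bx)=\Phi(\bx)+\rho\|\bx-\bx^k\|^2$. This is the least-squares loss plus a separable $\rho$-strongly convex term. After $t$ steps from $\bx$, FISTA has gap at most $2L\|\bx-\bx^*\|^2/(t+1)^2$, where $\bx^*$ minimizes $\Psi_k$ \cite{FISTA}. A run of $\lceil3\sqrt\kappa\rceil$ steps thus halves the gap. Let $\bx^{k+1}$ be the result of one run from $\bx^k$. Then
\[
\Phi(\bx^k)-\Phi(\bx^{k+1})\ge\tfrac12\big(\Psi_k(\bx^k)-\min\Psi_k\big).
\]
Set $D=\epsilon^2\|\bb\|^2/(72\rho)$, and stop when the left side is at most $D/2$. This takes $O(1+\rho/\epsilon^2)$ runs, and the gap of $\bx^k$ for $\Psi_k$ is then at most $D$.

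Another $O(\log2\kappa)$ runs on the same $\Psi_k$ reduce the gap to $D/\kappa$. One proximal gradient step then gives a point $\bx^+$, with no larger gap, such that $\operatorname{dist}({\bf 0},\partial\Psi_k(\bx^+))\le2\sqrt{2\rho D}$. Strong convexity gives $\|\bx^+-\bx^k\|\le2\sqrt{2D/\rho}$. Therefore $\operatorname{dist}({\bf 0},\partial\Phi(\bx^+))\le6\sqrt{2\rho D}=\epsilon\|\bb\|$.

\subsection{Proof of Theorem \ref{lower1}}\label{app:lower1}

Use the constants \eqref{par1}. All further constants depend only on $a$. Put
\[
\ell=\lfloor\sqrt{L/8}\rfloor,\qquad T=\lfloor c_2\ell/\epsilon^2\rfloor,\qquad\eta=\zeta=c_3T^{-2},\qquad\theta=1/\eta,
\]
where $c_2$ and $c_3$ are small constants chosen below. With suitable constants in \eqref{range}, we have $\Gamma\le\ell^2\le T$ and $\epsilon\le1$. There is a multiple $N$ of $1/\alpha$, with $TN\le m^2T^{CT}$, for which \eqref{fail} and the failure probability of \eqref{good} are both at most $1/20$.

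Let $\bP=\bI-\one\one\tp/N$. Define $\bA$ and $\bb$ by letting $\bA\bx-\bb$ consist of
\begin{gather*}
\ell\big(\bP\bx_1+a\sqrt{\alpha'}\bu_1\big),\qquad
\ell(\bP\bx_j+\eta\bM_{j-1}\bx_{j-1})\quad(2\le j\le T),\\
\sqrt{\Gamma N}(\bar x_j-a)\quad(1\le j\le T),\qquad\sqrt\mu\,\bx.
\end{gather*}
The vector $\bb$ depends only on $\bu_1$. A product with $\bA$ or $\bA\tp$ can be computed from one product with each $\bM_j$ or each $\bM_j\tp$. So Lemma \ref{hide} applies to any algorithm of width $m$ with at most $T-2$ rounds.

Let $(\bA^\circ,\bb^\circ)$ be obtained by deleting the $\bG_j$ and replacing every $\bu_j$ by $\bv_j$. Then $\frac12\|\bA^\circ\bx-\bb^\circ\|^2=q^\circ(\bx)$. On the event \eqref{good},
\[
\|\bA-\bA^\circ\|\le6\eta\ell,\quad\|\bb-\bb^\circ\|\le a\eta\ell\sqrt N,\quad\|\bA\|^2\le8\ell^2\le L,\quad\|\bb\|^2\le C_1TN.
\]
Choose $c_2$ so small that $\epsilon\|\bb\|\le\frac12c_1\sqrt{\ell N}$.

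Suppose that \eqref{good} holds and the output $\bx$ is $\epsilon$-stationary. Since $\bA\tp\bA\succeq\mu\bI$ and all subgradients of $F$ lie in $[-1,1]$,
\[
\|\bx\|\le\mu^{-1}\big(\|\bA\tp\bb\|+\sqrt n+\epsilon\|\bb\|\big)\le C_2\ell\sqrt{TN}.
\]
It follows that
\[
\|\bA\tp(\bA\bx-\bb)-\nabla q^\circ(\bx)\|\le C_3\eta\ell^3\sqrt{TN}\le C_3c_3\sqrt N.
\]
For small $c_3$, Lemma \ref{front1} applies and gives $|\ip{\bv_T}{\bx_T}|=\sqrt{\alpha'}N|p_T|\ge\sqrt\alpha N/2$. Also
\[
2\eta\sqrt N\|\bx_T\|\le2C_2c_3N<\sqrt\alpha N/2
\]
for small $c_3$. By \eqref{good} we conclude that $|\ip{\bu_T}{\bx_T}|>\zeta\sqrt N\|\bx_T\|$.

Lemma \ref{hide} bounds the probability of this by $1/20$. Conditional on \eqref{good}, the success probability is therefore at most $1/19$. By averaging, it is at most $1/19$ on some fixed instance that satisfies \eqref{good}. Finally $T-2\ge c\sqrt L/\epsilon^2$ for a suitable $c$.

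\subsection{Proof of Theorem \ref{lower2}}\label{app:lower2}

Use the constants \eqref{par2}, and put $\zeta=\sqrt\alpha/8$. Let $\eta\le\zeta$ be a small constant and let $T=\lfloor c_4/\epsilon^2\rfloor\ge4$. Both $\eta$ and $c_4$ are chosen below, depending only on $a$ and $\tau$. Now $\chi=1$. Hence there is a multiple $N$ of $1/\alpha$, of order $mT\log(mT)$, such that \eqref{fail} is at most $1/20$ and \eqref{good} and \eqref{sub} hold together with probability at least $19/20$. We work on these two events.

\medskip
1. A quadratic program over the box

Let $\bK$ have the blocks $\bK_{j+1,j}=\bM_j$ and no others. Define
\[
\bH=\bK+\bK\tp+\frac\Gamma N\operatorname{diag}(\one\one\tp,\ldots,\one\one\tp),\qquad
\bc=(\theta\sqrt{\alpha'}\bu_1,{\bf 0},\ldots,{\bf 0}).
\]
Write $\|\bx\|_*=\max_j\|\bx_j\|/\sqrt N$. In both $\|\cdot\|$ and $\|\cdot\|_*$, the operator norms of $\bK$ and $\bK\tp$ are at most $4$, and that of $\bH$ is at most $\Gamma+8$. Also $\|\bc\|_*\le1$.

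For $\bz\in[0,1]^n$, the $j$th block of $\bH\bz-\bc$ is within $\eta\sqrt N$ of the vector $\bd_j$ in \eqref{d}. Take $\eta\le\delta^7/4$, and suppose that
\begin{equation}\label{kkt}
\|\bH\bz-\bc+\bm\nu\|_*\le\delta^7/4\quad\mbox{for some $\bm\nu$ normal to the box at $\bz$.}
\end{equation}
Lemma \ref{front2} then gives $\ip{\bv_T}{\bz_T}\ge\sqrt\alpha N/2$. Since $\|\bz_T\|\le\sqrt N$ and $\eta\le\zeta$, we obtain $\ip{\bu_T}{\bz_T}>\zeta\sqrt N\|\bz_T\|$. By Lemma \ref{hide}, an algorithm that knows $\bu_1$ and uses $T-2$ rounds achieves \eqref{kkt} with conditional probability at most $1/19$.

\medskip
2. The regression instance

Put $\bx'=\bx-(a-1)\one$. Let $\bA\bx-\bb$ consist of
\[
(\bI+\eta\bK)\bx'-\eta\bc\qquad\mbox{and}\qquad
\sqrt{\eta\Gamma N}\Big(\bar x'_j-\frac1{\eta\Gamma}\Big)\quad(1\le j\le T).
\]
Then $\bA\tp\bA=\bI+\eta\bH+\eta^2\bK\tp\bK$, which is within $\tau$ of $\bI$ for small $\eta$. Moreover $\|\bb\|^2\le C_4TN$, where $C_4$ depends on $a$ and $\eta$. The vector $\bb$ is determined by $\bu_1$ and the products $\bM_j\one$. An algorithm with $T-3$ rounds can thus be simulated in $T-2$ rounds of the model in Lemma \ref{hide}.

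\medskip
3. Stationary points satisfy \eqref{kkt}

Let $\bx$ be $\epsilon$-stationary, with residual $\br=\bA\tp(\bA\bx-\bb)+\bm\xi$. Let $\bz$ be the projection of $\bx'$ onto $[0,1]^n$, and put $\tilde{\bm\nu}=\bm\xi+\bx'-\one$. By \eqref{mcp}, each coordinate falls into one of three cases:
\[
\tilde\nu_i=x_i'-1\ \mbox{ if }x_i'>1,\qquad
\tilde\nu_i=0\ \mbox{ if }0<x_i'\le1,\qquad
\tilde\nu_i\le x_i'\ \mbox{ if }x_i'\le0.
\]
Thus $\tilde{\bm\nu}$ is normal to the box at $\bz$, and $\|\bx'-\bz\|_*\le\|\tilde{\bm\nu}\|_*$. Direct computation gives
\begin{equation}\label{res2}
\br=\tilde{\bm\nu}+\eta(\bH\bx'-\bc)+\eta^2\bK\tp(\bK\bx'-\bc).
\end{equation}
Take $c_4\le\eta^4/C_4$, so that $\|\br\|_*\le\eta^2$. Then \eqref{res2} implies
\[
\|\bx'-\bz\|_*\le C_5\eta\,(1+\|\bx'-\bz\|_*)
\]
with an absolute constant $C_5$. For small $\eta$ we get $\|\bx'-\bz\|_*\le2C_5\eta$. Dividing \eqref{res2} by $\eta$ now yields
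\[
\|\bH\bz-\bc+\tilde{\bm\nu}/\eta\|_*\le C_6\eta,
\]
again with an absolute constant. For $\eta\le\delta^7/(4C_6)$ this is \eqref{kkt}.

The vector $\bz$ is computed from the output without further products. By the first step and averaging, an algorithm with at most $T-3$ rounds succeeds with probability at most $1/19$ on some fixed instance. That instance has $n=TN=O(mT^2\log(mT))$ variables, as claimed.

\subsection{Proof of Corollary \ref{box}}\label{app:box}

Take $\bH$ and $\bc$ from the first step of Appendix \ref{app:lower2}, with $\eta=\delta^7/4$, and divide both by $\Gamma+8$. The linear term reveals only $\bu_1$, and a product with $\bH$ needs one product with each $\bM_j$ and each $\bM_j\tp$. A residual of at most $\epsilon\sqrt n$ makes the left side of \eqref{kkt} at most $(\Gamma+8)\epsilon\sqrt T$. This is below $\delta^7/8$ for $T=\lfloor c_5\epsilon^{-2}\rfloor$ with a small absolute constant $c_5$. The first claim follows by averaging.

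For a binary vector, flipping coordinate $i$ changes the unscaled objective by
\[
(1-2z_i)(\bH\bz-\bc)_i+\frac{\Gamma}{2N}.
\]
Each entry of the box residual therefore exceeds the corresponding entry of the flip residual by at most $\Gamma/(2N)$. Taking $N\ge4\Gamma\delta^{-7}$ gives \eqref{kkt} again and proves the second claim.

\end{document}
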